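\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why does pull-gossip SGD converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pull-gossip stochastic gradient descent (SGD) trains a model on many machines with neither a barrier nor a parameter server. The main theorem of Jin, Yuan, Iandola and Keutzer bounds how far the machines are from the optimum and from their own mean. Its proof computes and diagonalizes three second-moment matrices. We give a short proof that uses no gossip matrix. An iteration moves a single point, and we compute the resulting change in a sum of squares, once with the origin at the optimum and once with the origin at the mean. The argument works in every dimension and over the full range of step sizes, whether gossip comes before or after the gradient steps. The original statement needs two corrections, and we show by example that both are forced. Its constant $\lambda$ has a misprinted denominator. Also, the update displayed in its appendix damps the gradient by a factor $1-\beta$, and the rates for that update must include this factor. The same proof gives those rates.
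\end{abstract}

\section{Introduction}

A training job spread over many machines loses time whenever they wait for one another or for a central server. Pull-gossip SGD, proposed for deep learning by Jin et al.~\cite{jin}, avoids both kinds of waiting. A node wakes up, reads the parameters of one random peer, and combines an averaging step with a gradient step. For strongly convex objectives, the main theorem of \cite{jin} (Theorem~1, restated there as Theorem~3) says that the nodes approach the optimum, and each other, geometrically up to a noise floor.

Such results are usually proved in one of two ways: (i) by writing an iteration as a random matrix and studying its second moments \cite{boyd,fz,koloskova}, or (ii) by following a potential through one interaction \cite{swarm}. The proof in \cite{jin}, the only one of this theorem that we know of, is of type (i). Much of it is matrix computation. The matrix notation also conceals a gap, since the gossip matrix and the gradient depend on the same random node.

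This leads to two questions.
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item Can both bounds be proved without gossip matrices, at no cost in the constants or the step size?
\item For which of the pull-gossip updates written in \cite{jin} are the bounds true?
\end{enumerate}
We answer them with one argument of type (ii), given in full in Section~\ref{sec:proof}. Theorem~\ref{thm:main} establishes both bounds, with the misprint in $\lambda$ corrected, for the two updates in the main text of \cite{jin}. For the different update displayed in its appendix, the printed theorem is false, so we cannot prove it. Theorem~\ref{thm:damped} gives the corrected bounds for that update.

\section{Background}

We keep the notation of \cite{jin}. There are $p$ nodes, and node $k$ holds $\theta_{t,k}\in\mathbb R^d$ at time $t$. The initial values are arbitrary and fixed. The mean of the nodes is $\bar\theta_t$, the step size is $\alpha$, and the gossip weight is $\beta\in[0,1]$. The objective $f$ is $m$-strongly convex with $L$-Lipschitz gradient, $0<m\le L$, and its minimizer is $\theta_*$. The quantities to be bounded are
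\[
R_t=\|\theta_t-\theta_*\mathbf 1\|^2=\sum_k\|\theta_{t,k}-\theta_*\|^2,
\qquad
V_t=\|\theta_t-\bar\theta_t\mathbf 1\|^2=\sum_k\|\theta_{t,k}-\bar\theta_t\|^2 .
\]
We abbreviate $\kappa=2mL/(m+L)$ and $c=1-1/p$.

\subsection{Gradient Descent}

Let $T(x)=x-\alpha\nabla f(x)$, where $0<\alpha\le 2/(m+L)$. We need only two textbook facts about $f$ \cite{nesterov}:
\begin{align}
\ip{\nabla f(x)-\nabla f(y)}{x-y}&\ge m\|x-y\|^2, \label{eq:mono}\\
\|T(x)-\theta_*\|^2&\le(1-\alpha\kappa)\|x-\theta_*\|^2. \label{eq:contract}
\end{align}
The first is strong convexity in gradient form. The second is the convergence rate of gradient descent on one machine, whose short proof is recalled in Section~\ref{sec:details}. Note that $\alpha m\le1$ and $\alpha\kappa\le1$.

\subsection{Gossip Averaging}

The Poisson clock model comes from Boyd et al.~\cite{boyd}. Without gradients, pull-gossip is the asymmetric gossip algorithm, whose mean-square convergence was studied by Fagnani and Zampieri \cite{fz}. It preserves the average of the nodes only in expectation. Frasca and Hendrickx \cite{fh} control the drift of the average by a sum-of-squares argument. We claim nothing new about this gradient-free process.

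\subsection{Decentralized SGD}

Asynchronous gossip was combined with stochastic gradients in \cite{ram,touri}. The general theory of Koloskova et al.~\cite{koloskova} assumes doubly stochastic mixing, which excludes a one-sided pull. Zhou et al.~\cite{netmax} treat nonuniform pulls, using the same matrix formulation as \cite{jin}.

The closest work in method is that of Nadiradze et al.~\cite{swarm}, who follow the potential $V_t$ through individual two-sided interactions. Separating a contractive gradient step from an averaging step is also a known device; see \cite{contraction}. That a shared convex objective draws the nodes together is used in \cite{jin} and in the analysis of local SGD \cite{khaled}. We capture this effect by the centering argument behind Chebyshev's covariance inequality.

\section{Pull-Gossip SGD}

\subsection{Algorithm}

Each node has an independent rate-one Poisson clock, and $t$ counts the ticks of all clocks. At each tick, the active node $i$ and its peer $j$ are uniform on $\{1,\dots,p\}$, independent of each other and of the past. Put
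\[
X=\theta_{t,i},\qquad Y=\theta_{t,j}.
\]
Node $i$ replaces $X$ by a new value $Z$, and no other node changes. As in the analysis of \cite{jin}, there is no momentum and every iteration communicates. Three formulas for $Z$ appear in that paper:
\begin{center}
\begin{tabular}{lll}
\toprule
Rule & New value $Z$ & Location in \cite{jin}\\
\midrule
P1 & $T\big((1-\beta)X+\beta Y\big)-\alpha\xi$ & Algorithm 3 (with $\beta=\frac12$)\\
P2 & $(1-\beta)T(X)+\beta T(Y)-\alpha\xi$ & Sections 3.1 and 6.2.2 (``fresh parameters'')\\
P3 & $(1-\beta)\big(T(X)-\alpha\xi\big)+\beta Y$ & Section 6.1.2\\
\bottomrule
\end{tabular}
\end{center}
Given the past and $(i,j)$, the gradient noise $\xi$ has mean zero and second moment at most $\sigma^2$. In P2 it is a convex combination of two such noises, and so has the same two properties. Section 6.1.2 of \cite{jin} names the fresh-parameter variant as the implemented one, but then displays P3.

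All three rules have the form
\begin{equation}\label{eq:form}
Z-X=\beta(Y-X)-\eta\,\big(h(X,Y)+\xi\big),
\qquad
h(x,y)=\begin{cases}
\nabla f\big((1-\beta)x+\beta y\big)&\text{(P1)},\\
(1-\beta)\nabla f(x)+\beta\nabla f(y)&\text{(P2)},\\
\nabla f(x)&\text{(P3)}.
\end{cases}
\end{equation}
The effective step size is $\eta=\alpha$ for P1 and P2, and $\eta=(1-\beta)\alpha$ for P3.

\subsection{Analysis}

The consensus bound of \cite{jin} assumes $\sup\|\nabla f\|\le C$. No strongly convex function on $\mathbb R^d$ satisfies this \cite{nguyen}, so on a literal reading that bound is vacuous. We make no use of this loophole, and assume only that
\begin{equation}\label{eq:C}
\E\|h(X,Y)\|^2\le C^2\quad\text{at every tick}.
\end{equation}
This holds whenever $\|\nabla f\|\le C$ at the points where gradients are sampled. It also always holds for some explicit finite $C$ (Section~\ref{sec:details}).

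\begin{theorem}\label{thm:main}
In the setting above, run P1 or P2 with $0\le\beta\le1$ and $0<\alpha\le2/(m+L)$. Then for all $t\ge0$,
\begin{equation}\label{eq:R}
\E R_t\le\left(1-\frac{2\alpha}{p}\frac{mL}{m+L}\right)^{t}R_0+p\alpha\sigma^2\frac{m+L}{2mL}.
\end{equation}
If there are at least two nodes and \eqref{eq:C} holds, then also
\begin{equation}\label{eq:V}
\E V_t\le\left(\lambda\Big(1-\frac{\alpha m}{p}\Big)\right)^{t}V_0
+\frac{\lambda\alpha^2(C^2+\sigma^2)}{1-\lambda\big(1-\frac{\alpha m}{p}\big)},
\qquad
\lambda=1-\frac{2\beta(1-\beta)}{p}-\frac{2\beta^2}{p^2}.
\end{equation}
\end{theorem}

\begin{remark}
These are the two inequalities of \cite{jin}, and $\lambda$ is the eigenvalue computed in its proof. When that eigenvalue is named there, and in the theorem, its last term is printed as $2\beta^2/p$. This gives $\lambda_0=1-2\beta/p$, for which \eqref{eq:V} can fail even when the gradients are bounded along every trajectory (Section~\ref{sec:lambda}).
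\end{remark}

\begin{theorem}\label{thm:damped}
Run P3 with $0\le\beta<1$ and $0<\alpha\le2/(m+L)$. Then \eqref{eq:R} holds with $\eta=(1-\beta)\alpha$ in place of $\alpha$. If $p\ge2$ and \eqref{eq:C} holds, then
\begin{equation}\label{eq:V3}
\E V_t\le\rho^tV_0+\frac{c\,\eta^2(C^2+\sigma^2)}{1-\rho},
\qquad \rho=\lambda-2(1-c\beta)\frac{\eta m}{p}.
\end{equation}
For $\beta\le\frac12$, this implies \eqref{eq:V} with $\eta$ in place of $\alpha$. For every $\beta<1$, if the nodes start at a common point, it implies the consensus inequality exactly as printed in \cite{jin}, with $\alpha$ and $\lambda_0$.
\end{theorem}

At $\beta=1$, rule P3 never uses a gradient. The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:variants}.

\section{Examples}

The following examples show that both corrections are necessary. Each runs for one tick with $d=1$, $f(x)=x^2/2$, $m=1$ and $\sigma=0$, and with $L=1$ unless stated otherwise. The nodes start in $[-1,1]$ and can never leave it, so we may take $C=1$.

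\subsection{The Constant $\lambda$}\label{sec:lambda}

Take $p=2$, $\beta=\frac12$ and $\theta_0=(1,-1)$, so that $V_0=2$, and let $\alpha\to0$. Under each rule, $V_1$ tends to $2$ if $i=j$ and to $\frac12$ otherwise. Hence $\E V_1\to\frac54$. With $\lambda_0=\frac12$ in place of $\lambda$, the right side of \eqref{eq:V} tends to $1$, so the inequality fails.

More generally, identity \eqref{eq:identity} below gives $\E V_1\to\lambda V_0$ for all $p\ge2$ and all $\beta$. No smaller constant depending only on $p$ and $\beta$ can therefore replace $\lambda$.

\subsection{The Step Size in P3}\label{sec:eta}

Take $p\ge2$, $\beta=\frac12$ and $\alpha=1$, and start every node at $1$. Rule P3 moves one node to $\frac12$, so $R_1=p-\frac34$, whereas \eqref{eq:R} would give $R_1\le p-1$. The matrix form of the update in \cite{jin} differs slightly from P3, in that it takes an undamped step when $i=j$. It gives $\E R_1=p-1+c/4$ and fails as well. The faulty step in \cite{jin} applies an eigenvalue bound for $\E[D^TD]$, where $D$ is the gossip matrix, to $\E[u^TD^TDu]$ for a vector $u$ that is not independent of $D$.

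The factor $1-\beta$ cannot be improved. From the same start, with any $\beta$ and any $L\ge1$, rule P3 lowers $R_0=p$ by $2\eta-\eta^2\le2(1-\beta)\alpha$. Bound \eqref{eq:R} with $s\alpha$ in place of $\alpha$ demands a decrease of $2s\alpha L/(1+L)$. If $s>1-\beta$, this is impossible for large $L$.

The consensus rate for P3 needs correction too. For $p=3$, $\beta=\frac12$ and $\theta_0=(1,0,-1)$, identity \eqref{eq:identity} gives $\E V_1=(\frac79-\frac{6}{27}\alpha)V_0+O(\alpha^2)$. The right side of \eqref{eq:V} is only $(\frac79-\frac7{27}\alpha)V_0+O(\alpha^2)$.

\section{Discussion}

We can now answer the two opening questions.
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item \emph{Can both bounds be proved without gossip matrices, at no cost in the constants or the step size?}

Yes. The first bound holds because $X$ and $Y$ have the same distribution, so averaging them cannot increase a second moment. The second holds because they are independent, so strong convexity can be applied to each in turn. These observations replace the three matrix computations, their common eigenbasis, and the comparison of function values in \cite{jin}.

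\item \emph{For which of the pull-gossip updates written in \cite{jin} are the bounds true?}

With $\lambda$ corrected, they hold for P1 and P2 and fail for P3. At the implemented weight $\beta=\frac12$, both hold for P3 once $\alpha$ is replaced by the effective step size $\alpha/2$.
\end{enumerate}

Like the original theorem, these results concern a single strongly convex objective shared by all nodes, without momentum or delays. Only the consensus bound needs the complete graph. The proof of \eqref{eq:R} requires just that $i$ and $j$ each be uniform given the past, so it also covers pulling from a random neighbor in any regular graph.

\section{Appendix}

\subsection{Analysis}\label{sec:proof}

Write $\E_t$ for expectation given the history up to $\theta_t$. Under $\E_t$, the points $X$ and $Y$ are independent uniform draws from $\theta_{t,1},\dots,\theta_{t,p}$. The rules and hypotheses are unchanged if the nodes and $f$ are translated together, so we may place the origin where we like.

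\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $u_{t+1}\le ru_t+s$ with $0\le r<1$ and $s\ge0$, then $u_t\le r^tu_0+s/(1-r)$. It is therefore enough to study one tick.

\medskip\noindent\emph{Distance to the optimum.}
Put the origin at $\theta_*$, so that $\E_t\|X\|^2=\E_t\|Y\|^2=R_t/p$. For either rule, \eqref{eq:contract} and the convexity of $\|\cdot\|^2$ bound the noiseless part of $Z$:
\[
\|Z+\alpha\xi\|^2\le(1-\alpha\kappa)\big((1-\beta)\|X\|^2+\beta\|Y\|^2\big).
\]
The noise is centered, so $\E_t\|Z\|^2\le(1-\alpha\kappa)R_t/p+\alpha^2\sigma^2$. Hence
\begin{equation}\label{eq:stepR}
\E_tR_{t+1}=R_t-\E_t\|X\|^2+\E_t\|Z\|^2\le\Big(1-\frac{\alpha\kappa}{p}\Big)R_t+\alpha^2\sigma^2,
\end{equation}
which gives \eqref{eq:R}.

\medskip\noindent\emph{Distance to the mean.}
Put the origin at $\bar\theta_t$, so that $X$ and $Y$ have mean zero and second moment $V_t/p$. Moving one node by $\Delta=Z-X$ moves the mean to $\Delta/p$, and so
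\[
V_{t+1}=V_t-\|X\|^2+\|X+\Delta\|^2-p\|\Delta/p\|^2=V_t+2\ip{X}{\Delta}+c\|\Delta\|^2 .
\]
Substitute \eqref{eq:form}, writing $h=h(X,Y)$ and $b=c\beta$. We have $\E_t\ip{X}{Y-X}=-V_t/p$, $\E_t\|Y-X\|^2=2V_t/p$ and $\lambda=1-2\beta(1-b)/p$. Therefore
\begin{equation}\label{eq:identity}
\E_tV_{t+1}=\lambda V_t-2\eta\,\E_t\ip{h}{(1-b)X+bY}+c\eta^2\,\E_t\|h+\xi\|^2 .
\end{equation}
Since $X$ is centered and independent of $Y$, subtracting $h(0,Y)$ from $h$ leaves $\E_t\ip hX$ unchanged. The same holds with $X$ and $Y$ exchanged. For either rule, \eqref{eq:mono} then gives
\begin{equation}\label{eq:cov}
\begin{aligned}
\E_t\ip hX&=\E_t\ip{h(X,Y)-h(0,Y)}{X}\ge(1-\beta)\,mV_t/p,\\
\E_t\ip hY&=\E_t\ip{h(X,Y)-h(X,0)}{Y}\ge\beta\,mV_t/p .
\end{aligned}
\end{equation}
It remains to compare two coefficients with $\lambda$. Using $\beta/p=\beta-b$ in the first line and $2c\ge1$ in the second,
\begin{gather*}
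2(1-b)(1-\beta)+2b\beta=\lambda+(1-2b)^2+2b\beta/p\ge\lambda,\\
p(\lambda-c)=1-2\beta+2c\beta^2\ge(1-\beta)^2\ge0 .
\end{gather*}
As $\eta=\alpha$, the term subtracted in \eqref{eq:identity} is at least $\lambda\alpha mV_t/p$. By \eqref{eq:C}, the last term has expectation at most $\lambda\alpha^2(C^2+\sigma^2)$. Thus
\[
\E V_{t+1}\le\lambda\Big(1-\frac{\alpha m}{p}\Big)\E V_t+\lambda\alpha^2(C^2+\sigma^2),
\]
and since $0<c\le\lambda\le1$, this gives \eqref{eq:V}.
\end{proof}

\subsection{Other Updates}\label{sec:variants}

\subsubsection{The damped update P3}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
Two lines of the preceding proof change. With the origin at $\theta_*$, we now have
\[
\|Z+\eta\xi\|^2\le(1-\beta)(1-\alpha\kappa)\|X\|^2+\beta\|Y\|^2 .
\]
The right side has conditional mean $(1-\eta\kappa)R_t/p$. So \eqref{eq:stepR}, and hence \eqref{eq:R}, holds with $\eta$ in place of $\alpha$.

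With the origin at $\bar\theta_t$, identity \eqref{eq:identity} still holds, because it used only \eqref{eq:form}. In place of \eqref{eq:cov}, centering gives $\E_t\ip hX\ge mV_t/p$ and $\E_t\ip hY=0$. Hence
\[
\E V_{t+1}\le\rho\,\E V_t+c\eta^2(C^2+\sigma^2).
\]
Here $1-\rho=\frac2p(1-b)(\beta+\eta m)$ lies in $(0,1]$, since $\alpha m\le1$. This proves \eqref{eq:V3}.

The last two assertions are comparisons of constants. If $\beta\le\frac12$, then $2(1-b)\ge1\ge\lambda$, so $\rho\le\lambda(1-\eta m/p)$. Together with $c\le\lambda$, this gives \eqref{eq:V} with $\eta$ in place of $\alpha$. For any $\beta<1$, the inequalities $1-b\ge1-\beta$ and $(p-1)(1-\beta)\le p-2\beta$ give
\[
\frac{1-\rho}{c(1-\beta)^2}
\ge\frac{2\beta}{(p-1)(1-\beta)}+\frac{2\alpha m}{p-1}
\ge\frac{2\beta}{p-2\beta}+\frac{\alpha m}{p}
=\frac{1-\lambda_0(1-\alpha m/p)}{\lambda_0}.
\]
So the additive term in \eqref{eq:V3} is at most the one printed in \cite{jin}. When $V_0=0$, it is the only term.
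\end{proof}

\subsubsection{Synchronous rounds}

Suppose that all nodes apply P1 at once. With the origin at $\theta_*$, summing over nodes gives
\[
\E_tR_{t+1}=p\,\E_t\|Z\|^2\le(1-\alpha\kappa)R_t+p\alpha^2\sigma^2 .
\]
Hence $\E R_t\le(1-\alpha\kappa)^tR_0+p\alpha\sigma^2/\kappa$, which is the synchronous result of \cite[Theorem~2]{jin}.

\subsection{Standard Details}\label{sec:details}

\subsubsection{The gradient descent rate}

The step size condition says that $|1-\alpha s|\le1-\alpha m$ for all $s\in[m,L]$. If $f$ is twice continuously differentiable, its Hessian has spectrum in $[m,L]$, so $T$ is $(1-\alpha m)$-Lipschitz. The general case follows by mollifying $f$, which preserves $m$ and $L$, and passing to the pointwise limit of the gradients. Now $T(\theta_*)=\theta_*$, and $2-\alpha m\ge2L/(m+L)$ gives
\[
(1-\alpha m)^2=1-\alpha m(2-\alpha m)\le1-\alpha\kappa .
\]
This proves \eqref{eq:contract}.

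\subsubsection{An admissible value of $C$}

Since $\|\nabla f(x)\|\le L\|x-\theta_*\|$, convexity of $\|\cdot\|^2$ gives $\E_t\|h\|^2\le L^2R_t/p$ under all three rules. The bounds on $\E R_t$ were proved without \eqref{eq:C}. They show that \eqref{eq:C} always holds with $C^2=L^2(R_0/p+\eta\sigma^2/\kappa)$.

\end{document}
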